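\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\bB}{\mathbb B}
\newcommand{\calM}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\mA}{\mathbf A}
\newcommand{\mB}{\mathbf B}
\newcommand{\mC}{\mathbf C}

\title[Block-matrices of arbitrary block-structure]{The optimal uniform rate of convergence for spectral laws of Hermitian block-matrices with Wigner blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
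Consider a Hermitian block-matrix built from independent Wigner matrices of order $n$ with centered entries and fourth moments bounded by $\kappa$. We prove that the expected Kolmogorov distance between its spectral measure and the law of its free model is at most $C\sqrt{\kappa/n}$. The constant is absolute: the size of the block-structure, the number of distinct blocks and their arrangement are unrestricted. When the entries have the second moments of the GUE, we show that the worst block-structures have distance at least of order $n^{-1/2}$, so the uniform rate is optimal. If the squared entries are only uniformly integrable, the distance still tends to zero almost surely, however the block-structure varies with $n$.
\end{abstract}

\maketitle

\section{Preliminaries and main results}

We write $\calM_k$ for the complex $k\times k$ matrices, $\Tr$ for the trace and $\tr$ for the normalized trace. The operator norm of $A$ is $\|A\|$, and $\|A\|_2=(\tr A^*A)^{1/2}$. The letter $C$ stands for an absolute constant whose value may change from line to line.

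\begin{defn}
The spectral measure $\mu_A$ of a Hermitian matrix $A$ is the uniform distribution on its eigenvalues, counted with multiplicity. For probability measures on $\mathbb R$ we put $F_\nu(\lambda)=\nu((-\infty,\lambda])$ and
$$\dK(\nu,\nu')=\sup_{\lambda\in\mathbb R}|F_\nu(\lambda)-F_{\nu'}(\lambda)|.$$
\end{defn}

\begin{defn}
A \emph{pencil} is a tuple $L=(a_0,a_1,\dots,a_h)$ of Hermitian matrices in $\calM_k$. Its value at $W=(W_1,\dots,W_h)$ is
$$L(W)=a_0\otimes I+\sum_{i=1}^h a_i\otimes W_i .$$
Let $s=(s_1,\dots,s_h)$ be free standard semicircular variables in a tracial $W^*$-probability space $(\mathcal A,\tau)$. We call $L(s)$ the \emph{free model} and denote its law with respect to $\tr\otimes\tau$ by $\mu_L$.
\end{defn}

A \emph{block-structure} $\bB$ is a symmetric $k\times k$ array of letters from an alphabet of size $h$. We identify it with the pencil in which $a_0=0$ and $a_i$ is the $0$--$1$ matrix marking the positions of the $i$th letter. Then $\bB(W)$ is the block-matrix obtained by substituting $W_i$ for that letter.

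\begin{defn}
A \emph{Wigner matrix} of order $n$ is a Hermitian matrix $n^{-1/2}(\xi_{xy})_{x,y=1}^n$ whose entries $\xi_{xy}$, $x\le y$, are independent, centered and square integrable, with $\E|\xi_{xy}|^2=1$ for $x<y$. It is \emph{of class} $\kappa\ge1$ if $\E|\xi_{xy}|^4\le\kappa$ for $x<y$ and $\E\xi_{xx}^2\le\kappa$ for all $x$.
\end{defn}

The entries may be real or complex and need not be identically distributed. The Existence Theorem of Oraby \cite{Or} says that, for a \emph{fixed} block-structure and independent Wigner blocks with i.i.d.\ entries, finite fourth moments off the diagonal and finite second moments on it, $\mu_{\bB(W)}$ converges weakly to $\mu_\bB$ almost surely. Our main result makes this convergence uniform over all block-structures of all sizes, and gives its rate.

\begin{thm}[\textbf{Uniform Rate Theorem}]\label{T1}
There is an absolute constant $C$ with the following property. Let $n,k,h\ge1$, let $L=(a_0,\dots,a_h)$ be any pencil in $\calM_k$, and let $W_1,\dots,W_h$ be independent Wigner matrices of order $n$ and class $\kappa$. Then
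$$\E\,\dK(\mu_{L(W)},\mu_L)\le C\sqrt{\frac{\kappa}{n}},$$
and for every $t>0$,
$$\mathbb P\Big(\dK(\mu_{L(W)},\mu_L)>\frac{C\sqrt\kappa+t}{\sqrt n}\Big)\le e^{-2t^2}.$$
\end{thm}

Nothing is assumed about the norms of the $a_i$ or about $\mu_L$, which may have atoms or an unbounded density. Oraby allows other variances and a nonzero mean on the diagonal. The former are absorbed into $a_1,\dots,a_h$, and the latter into a term $a_0=O(n^{-1/2})$. His theorem therefore follows from Theorem \ref{T1} and the Borel--Cantelli lemma.

For a single Wigner matrix the distance is known to be $1/n$ up to logarithmic factors \cite{GNTT}, under slightly more than four moments. One might expect the same here. The next theorem shows that the exponent $1/2$ is the true one.

\begin{thm}[\textbf{Sharpness Theorem}]\label{T2}
Fix $n\ge1$ and a Wigner matrix of order $n$ with $\E\xi_{xy}^2=0$ for $x<y$ and $\E\xi_{xx}^2=1$, for instance a GUE matrix. Let $W_1,W_2,\dots$ be independent copies of it. Then
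$$\sup_{\bB}\ \dK(\E\mu_{\bB(W)},\mu_\bB)\ge\frac1{8\sqrt n},$$
where the supremum is over all finite block-structures.
\end{thm}

Since $\dK(\E\mu,\nu)\le\E\,\dK(\mu,\nu)$, for GUE blocks we obtain
$$\frac{1}{8\sqrt n}\le\sup_\bB\ \E\,\dK(\mu_{\bB(W)},\mu_\bB)\le\frac C{\sqrt n}\qquad\text{for all }n\ge1 .$$
If no rate is required, fourth moments can be dispensed with.

\begin{thm}\label{T3}
For each $n$ let $L_n$ be a pencil, with arbitrary $k=k_n$ and $h=h_n$, and let $W^{(n)}$ be an $h_n$-tuple of independent Wigner matrices of order $n$. Suppose that, over all these matrices, the variables $|\xi_{xy}|^2$, $x<y$, are uniformly integrable and the variances $\E\xi_{xx}^2$ are bounded. Then
$$\dK(\mu_{L_n(W^{(n)})},\mu_{L_n})\to0\quad\text{as }n\to\infty\qquad a.s.$$
\end{thm}

The hypothesis holds when the entries are drawn from finitely many laws of finite variance. Under it, $\mu_{L_n(W^{(n)})}$ has an almost sure weak limit exactly when the deterministic sequence $\mu_{L_n}$ has one, and the two limits agree. Theorems \ref{T1}, \ref{T3} and \ref{T2} are proved in Sections \ref{S:T1}, \ref{S:T3} and \ref{S:T2}.

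Here is an application to matrices with dependent entries. Oraby's circulant example shows that repeating blocks within a row can destroy the semicircle law. Repetitions in different rows and columns never do, however numerous they are.

\begin{cor}
Let $\bB$ be a $k\times k$ block-structure in which no letter occurs twice in a row, and let $W_1,\dots,W_h$ be independent Wigner matrices of order $n$ and class $\kappa$. If $\gamma$ is the standard semicircle law, then $\E\,\dK(\mu_{\bB(W)/\sqrt k},\gamma)\le C\sqrt{\kappa/n}$.
\end{cor}

\begin{proof}
Each $a_i^2$ is the diagonal projection onto the rows containing the $i$th letter, so $\sum_ia_i^2=kI$. At scalar arguments, equation \eqref{dyson} below thus has a scalar solution, the Stieltjes transform of the semicircle law of variance $k$. Apply Theorem \ref{T1}.
\end{proof}

Much has been learned about these matrices since \cite{Or}. The limit $\mu_L$ is described by the matrix Dyson equation \cite{HT,ROBS,HRS}, and a global law for Kronecker matrices with $k$ fixed is proved in \cite{AEKN}. Banna and Mai \cite{BM} obtained Kolmogorov rates for fixed Gaussian models from H\"older continuity of the limiting distribution function. Local laws \cite{AjEK,EKN} give errors $n^{-1+\varepsilon}$ for a fixed model with all moments finite, under flatness or stability hypotheses. Where they apply they are sharper than Theorem \ref{T1}, but their constants depend on the model, and Theorem \ref{T2} shows that no such rate holds uniformly.

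The closest results for growing coefficients are those of Parraud \cite{Par} and of Chen, Garza-Vargas and van Handel \cite{CGV}. They treat a fixed number of Gaussian or Haar matrices with matrix coefficients of very large dimension, and control norms and smooth test functions. The intrinsic freeness bounds of \cite{BBvH,BvH} involve a covariance parameter that need not be small once $k\ge n$. None of these gives a Kolmogorov bound uniform in $L$, and we know of no earlier determination of the uniform rate, even for GUE blocks. Our example for Theorem \ref{T2} approximates a matrix with fermionic entries. The spectrum of that matrix was computed by Shlyakhtenko \cite{Sh}, who used it to disprove strong convergence. Lemma \ref{fermion} is a part of his computation, and we include a proof for completeness.

The proof of Theorem \ref{T1} has two main steps. First, we approximate a column of the resolvent by a damped sum over paths that repeat no edge. This is related to the non-backtracking expansions of \cite{FS,BC} and to the Fock space model of semicircular variables. Here the sum is only a trial vector, so second moments of its error suffice and $k$ never enters. Second, we use Sylvester's law of inertia to change the pencil by a congruence, chosen separately at each energy, after which the smoothed free density is of order one. This normalization is akin to operator scaling \cite{Gu}, which has been applied to matrix semicircular variables in \cite{MS,Ka}, and to the balanced polar decomposition of \cite{AEK}. We also interpolate along a characteristic of the Dyson equation, a standard device (\emph{cf.} \cite{vSW}).

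\section{Proofs}

We begin with notation and three standard facts. For a pencil $L$ and Wigner matrices $W_i=n^{-1/2}(\xi^i_{xy})$ put
$$\eta(A)=\sum_{i=1}^ha_iAa_i,\qquad D=\eta(I),\qquad H=\sum_{i=1}^ha_i\otimes W_i .$$
We view $H$ as an $n\times n$ array with entries $H_{xy}=n^{-1/2}\sum_i\xi^i_{xy}a_i\in\calM_k$, and identify $A\in\calM_k$ with $A\otimes I$. Thus $\E H_{xy}AH_{yx}=\eta(A)/n$ for $x\ne y$. We write $\im A=(A-A^*)/2\ii$.

\begin{enumerate}
\item \emph{The Dyson equation} \cite{HT}, \cite[Theorem 2.1]{HRS}. If $B\in\calM_k$ and $\im B<0$, then $M=(\id\otimes\tau)[(B+\sum_ia_i\otimes s_i)^{-1}]$ is the only solution with $\im M>0$ of
\begin{equation}\label{dyson}
M^{-1}=B-\eta(M).
\end{equation}

\item \emph{The law of inertia.} If $X$ is selfadjoint and $T$ is invertible in a tracial $W^*$-probability space, then the laws of $X$ and $T^*XT$ give the same mass to $(-\infty,0]$. Indeed, this mass is the largest trace of a projection $p$ with $pXp\le0$. The range projection of $T^{-1}p$ has the same trace as $p$ and satisfies the corresponding inequality for $T^*XT$.

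\item \emph{The Efron--Stein and McDiarmid inequalities} \cite[Theorems 3.1 and 6.2]{BLM}. Let $Z$ be a square integrable function of $n$ independent groups of variables. If $Z_x$ does not depend on the $x$th group, then $\Var Z\le\sum_x\E(Z-Z_x)^2$. If changing one group changes $Z$ by at most $1/n$, then $\mathbb P(Z>\E Z+t/\sqrt n)\le e^{-2t^2}$. For us the $x$th group is $\{\xi^i_{xy}:y\le x,\ i\le h\}$.
\end{enumerate}

Fourth moments enter only through the following lemma.

\begin{lem}\label{quad}
Let $\xi_j$ be finitely many independent centered variables with $\E|\xi_j|^2=1$ and $\E|\xi_j|^4\le\kappa$, and let $\zeta_j\in\{\xi_j,\bar\xi_j\}$. For vectors $c_{ij}$ in a Hilbert space, $Q=\sum_{i,j}\xi_i\zeta_jc_{ij}$ satisfies $\E|Q-\E Q|^2\le2\kappa\sum_{i,j}|c_{ij}|^2$.
\end{lem}

\begin{proof}
After centering, terms with different index sets $\{i,j\}$ are orthogonal. The set $\{i\}$ contributes at most $\kappa|c_{ii}|^2$, and a set $\{i,j\}$ with $i\neq j$ at most $2|c_{ij}|^2+2|c_{ji}|^2$.
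\end{proof}

Suppose that $M\in\calM_k$ has $\im M=I$. Then $M$ is normal and invertible, and
\begin{equation}\label{P}
P:=(M^*M)^{-1}=-\im M^{-1}\le I,\qquad MPM^*=M^*PM=I .
\end{equation}
The following estimate is the core of the paper.

\begin{thm}\label{T4}
Let $W_1,\dots,W_h$ be independent Wigner matrices of order $n$ and class $\kappa$. Let $\im M=I$, and suppose that for some $0<\theta\le\delta\le1$,
\begin{equation}\label{gap}
P-D\ge\theta I\qquad\text{and}\qquad P-D\ge\delta P .
\end{equation}
Put $B=M^{-1}+\eta(M)$, $G=(B+H)^{-1}$ and $g=\frac1n\sum_xG_{xx}$. Then
$$\|\E g-M\|\le\frac{C\kappa}{n\delta\theta},\qquad
\|(\E g-M)M^{-1}\|_2\le\frac{C\kappa\sqrt{1-\delta}}{n\,\delta^{3/2}\theta^{1/2}} .$$
\end{thm}

\subsection{Proof of Theorem \ref{T4}}

We work in the Hilbert space of random vectors in $\C^k\otimes\C^n$, with $\langle u,u'\rangle=\E\,u^*u'$ and $\|u\|^2=\E|u|^2$. Let $e_x$ be the standard basis of $\C^n$. An \emph{edge} is a two-element subset $f=\{x,y\}$ of $\{1,\dots,n\}$, and $\E_f$ denotes integration over $\xi^1_{xy},\dots,\xi^h_{xy}$.

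A random vector $u$ has \emph{type} $S$, where $S$ is a set of edges, if it depends only on the diagonal entries and on the entries at edges of $S$, and $\E_fu=0$ for all $f\in S$. We call $|S|$ its \emph{level}. Vectors of different types are orthogonal, and deterministic matrices preserve types.

Fix a vertex $o$. A \emph{trail} of length $|\omega|=\ell$ is a sequence $\omega=(x_0,\dots,x_\ell)$ with $x_0=o$ such that the sets $\{x_{j-1},x_j\}$ are $\ell$ distinct edges. Let $S(\omega)$ be the set of these edges, let $x(\omega)=x_\ell$, and let $d(\omega)$ be the degree of $x_\ell$ in $S(\omega)$. The endpoint $x(\omega)$ is determined by $S(\omega)$: it is the vertex of odd degree other than $o$ if there is one, and $o$ otherwise. For $\ell\geq1$ let $\omega'$ be $\omega$ without its last step. Define
$$w((o))=1,\qquad w(\omega)=d(\omega)w(\omega'),\qquad K_\ell=e^{\ell(\ell-1)/n}.$$
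Note that $1+\ell^2/n\le2K_\ell$ for all $\ell\ge0$.

\begin{lem}\label{count}
For every set $S$ of edges, $\sum_{S(\omega)=S}1/w(\omega)\le1$. Consequently, if $u_\omega$ has type $S(\omega)$ for each $\omega$, then
\begin{equation}\label{kraft}
\Big\|\sum_\omega u_\omega\Big\|^2\le\sum_\omega w(\omega)\|u_\omega\|^2 .
\end{equation}
Moreover,
\begin{equation}\label{weights}
\sum_{|\omega|=\ell}w(\omega)\le n^\ell K_\ell,\qquad
\sum_{|\omega|=\ell}w(\omega)(1+d(\omega))\le4n^\ell K_\ell^2 .
\end{equation}
\end{lem}

\begin{proof}
All trails with edge set $S$ have the same endpoint, hence the same value $d$ of $d(\omega)$. Their last edge is one of $d$ edges, and it determines $S(\omega')$. The first assertion follows by induction on $|S|$. The Cauchy--Schwarz inequality within each type gives \eqref{kraft}.

Fix $\omega'$ of length $\ell-1$ and let $\deg$ denote degrees in $S(\omega')$. An extension $\omega$ ending at $x$ has $d(\omega)=1+\deg x$. Since $\sum_x\deg x=2(\ell-1)$ and $\deg x\le\ell-1$,
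$$\sum_x(1+\deg x)=n+2(\ell-1),\qquad\sum_x(1+\deg x)^2\le n+2\ell^2 .$$
The first relation gives $\sum_{|\omega|=\ell}w(\omega)\le n^\ell\prod_{j<\ell}(1+2j/n)\le n^\ell K_\ell$. The second then gives $\sum_{|\omega|=\ell}w(\omega)d(\omega)\le n^\ell K_\ell(1+2\ell^2/n)$. Adding the two bounds completes the proof.
\end{proof}

Fix $v\in\C^k$ and define
$$\phi_\omega=(-MH_{x_\ell x_{\ell-1}})\cdots(-MH_{x_1x_0})Mv,\qquad
\psi_\ell=\sum_{|\omega|=\ell}\phi_\omega\otimes e_{x(\omega)},$$
with $\psi_{-1}=0$. Only finitely many $\psi_\ell$ are nonzero. The vector $\phi_\omega$ is real-linear in the entries at each edge of $\omega$, so it has type $S(\omega)$. As these edges are distinct,
$$\E\phi_\omega\phi_\omega^*=n^{-\ell}\rho_\ell,\qquad\text{where}\quad\rho_\ell=\mathcal T^\ell(Mvv^*M^*),\quad\mathcal T(\rho)=M\eta(\rho)M^* .$$
Put $p_\ell=\Tr\rho_\ell$, $q_\ell=\Tr P\rho_\ell$ and $\Sigma(v)=\sum_{\ell\ge1}p_\ell$. By \eqref{P}, $q_0=|v|^2$ and $q_{\ell+1}=\Tr D\rho_\ell$. Hence \eqref{gap} gives $q_{\ell+1}\le(1-\delta)q_\ell$ and $\theta p_\ell\le q_\ell-q_{\ell+1}$, so that
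\begin{equation}\label{decay}
q_\ell\le(1-\delta)^\ell|v|^2,\qquad\Sigma(v)\le|v|^2/\theta .
\end{equation}
It also gives $\mathcal T(I)=MDM^*\le(1-\delta)I$. The Cauchy--Schwarz inequality then shows that
\begin{equation}\label{row}
|M\eta(M)u|^2\le\sum_i|Ma_iu|^2\qquad(u\in\C^k).
\end{equation}
For $|\omega|=\ell$ we have $\sum_i\E|Ma_i\phi_\omega|^2=n^{-\ell}p_{\ell+1}$. Lemma \ref{count} therefore yields
\begin{equation}\label{norms}
\|\psi_\ell\|^2\le K_\ell p_\ell,\qquad\|P^{1/2}\psi_\ell\|^2\le K_\ell q_\ell,\qquad\|M\eta(M)\psi_{\ell-1}\|^2\le K_\ell p_\ell .
\end{equation}

\begin{lem}\label{action}
For all $\ell\ge0$,
$$H\psi_\ell=-M^{-1}\psi_{\ell+1}-\eta(M)\psi_{\ell-1}+J_\ell+R_\ell,$$
where $J_0=0$, $J_\ell$ is a sum of vectors of level $\ell-1$, $R_\ell$ is a sum of vectors of level $\ell$, and
$$\|MJ_\ell\|^2\le\frac{9\ell^2}{n^2}K_\ell p_\ell,\qquad\|MR_\ell\|^2\le\frac{8\kappa}nK_\ell^2p_{\ell+1} .$$
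Furthermore, $R_\ell$ is orthogonal to $u\otimes e_{x(\omega)}$ whenever $\omega$ is a trail and $u$ is a $\C^k$-valued vector of type $S(\omega)$ that does not depend on the diagonal entries.
\end{lem}

\begin{proof}
Write $x=x(\omega)$, so that $H\psi_\ell=\sum_{|\omega|=\ell}\sum_zH_{zx}\phi_\omega\otimes e_z$. The terms in which $\{z,x\}$ is an edge outside $S(\omega)$ add up to $-M^{-1}\psi_{\ell+1}$. When $f=\{z,x\}\in S(\omega)$ we split the term into its images under $\E_f$ and $1-\E_f$. This leaves three groups of terms.

\emph{The image under $\E_f$, when $f$ is the last edge of $\omega$.} This equals $-n^{-1}\eta(M)\phi_{\omega'}\otimes e_{x(\omega')}$. A trail $\omega'$ has $n-1-d(\omega')$ extensions. These terms thus add up to $-\eta(M)\psi_{\ell-1}+J'_\ell$, where
$$J'_\ell=\sum_{|\omega'|=\ell-1}\frac{1+d(\omega')}n\,\eta(M)\phi_{\omega'}\otimes e_{x(\omega')} .$$
Since $1+d(\omega')\le\ell$, Lemma \ref{count} and \eqref{row} give $\|MJ_\ell'\|^2\le\ell^2n^{-2}K_\ell p_\ell$.

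\emph{The image under $\E_f$, when $f\in S(\omega')$.} Call this term $j_{\omega,z}$, and let $J''_\ell$ be the sum of all such terms. For a unit vector $u\in\C^k$,
$$|\E_f\,u^*MH_{zx}\phi_\omega|^2\le\E_f|H_{xz}M^*u|^2\ \E_f|\phi_\omega|^2\le n^{-1}\E_f|\phi_\omega|^2,$$
because $MDM^*\le I$. Hence $\|Mj_{\omega,z}\|^2\le n^{-\ell-1}p_\ell$.

The vector $j_{\omega,z}$ has type $T=S(\omega)\setminus\{f\}$, and terms with different pairs $(T,z)$ are orthogonal. Given $(T,z)$, the last step of $\omega$ is an oriented edge of $T$, for which there are at most $2\ell$ choices. That choice determines $x$, hence $f$, hence $S(\omega')$. By Lemma \ref{count}, the sum of $1/w(\omega')$ over the terms with given $(T,z)$ is at most $2\ell$. On the other hand, given $\omega'$, there are at most $2\ell$ ordered pairs $(x,z)$ with $\{x,z\}\in S(\omega')$. By Cauchy--Schwarz and \eqref{weights},
$$\|MJ''_\ell\|^2\le2\ell\sum_{\omega,z}w(\omega')\|Mj_{\omega,z}\|^2\le4\ell^2n^{-2}K_\ell p_\ell .$$
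We set $J_\ell=J'_\ell+J''_\ell$.

\emph{The remaining terms.} They form $R_\ell=\sum_{|\omega|=\ell}u_\omega$, where
$$u_\omega=H_{xx}\phi_\omega\otimes e_x+\sum_{z:\,f=\{z,x\}\in S(\omega)}(1-\E_f)[H_{zx}\phi_\omega]\otimes e_z$$
has type $S(\omega)$. By independence, $\E|MH_{xx}\phi_\omega|^2\le\kappa n^{-\ell-1}p_{\ell+1}$. For $f=\{z,x\}\in S(\omega)$ we can write $\phi_\omega=\sum_j\zeta_j\alpha_j$, where $\zeta_j$ is $\xi^j_{zx}$ or its conjugate and the $\alpha_j$ do not depend on the entries at $f$. Lemma \ref{quad} gives
$$\E\big|M(1-\E_f)[H_{zx}\phi_\omega]\big|^2\le\frac{2\kappa}n\sum_{i,j}\E|Ma_i\alpha_j|^2=\frac{2\kappa}n\sum_i\E|Ma_i\phi_\omega|^2 .$$
Thus $\|Mu_\omega\|^2\le2\kappa(1+d(\omega))n^{-\ell-1}p_{\ell+1}$, and Lemma \ref{count} gives the bound on $MR_\ell$.

For the last assertion it is enough to consider vectors of the same type $S$. All trails with edge set $S$ end at the same vertex $x$. The coordinate of $u_\omega$ at $x$ is $H_{xx}\phi_\omega$, which has mean zero given the off-diagonal entries.
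\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{T4}]
We damp the sum over trails to offset the factors $K_\ell$. Put $c_\ell=1/K_{\ell+1}$ and $\psi=\sum_{\ell\ge0}c_\ell\psi_\ell$. Then $c_0=1$ and $0\le c_{\ell-1}-c_\ell\le2\ell/(nK_\ell)$. By Lemma \ref{action},
$$(B+H)\psi=v\otimes e_o+r,\qquad r=\sum_{\ell\ge1}r_\ell+\sum_{\ell\ge0}c_\ell R_\ell,$$
where
$$r_\ell=(c_{\ell-1}-c_\ell)\big(\eta(M)\psi_{\ell-1}-M^{-1}\psi_\ell\big)+c_\ell J_\ell .$$
From \eqref{norms} and Lemma \ref{action},
\begin{equation}\label{rl}
\|Mr_\ell\|\le\frac{7\ell}n\sqrt{p_\ell/K_\ell},\qquad c_\ell^2\|MR_\ell\|^2\le\frac{8\kappa}np_{\ell+1}.
\end{equation}
The vector $r_\ell$ involves only the levels $\ell-1$ and $\ell$, and $R_\ell$ only the level $\ell$. Orthogonality and $\ell^2/n\le2K_\ell$ give
\begin{equation}\label{r}
\|Mr\|^2\le\frac{C\kappa}n\Sigma(v).
\end{equation}

The construction and its estimates used only \eqref{gap}, the normality of $M$ and $P=(M^*M)^{-1}$. We may therefore repeat it with $M^*$ in place of $M$ and with a unit vector $\tilde v$ in place of $v$. This gives $\tilde\psi=\sum_\ell c_\ell\tilde\psi_\ell$ with $(B^*+H)\tilde\psi=\tilde v\otimes e_o+\tilde r$. By \eqref{r} and \eqref{decay}, $\|M^*\tilde r\|^2\le C\kappa/(n\theta)$.

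Now $G(v\otimes e_o)=\psi-Gr$ and $G^*(\tilde v\otimes e_o)=\tilde\psi-G^*\tilde r$, while $\E\psi=Mv\otimes e_o$. Therefore
\begin{equation}\label{key}
\tilde v^*(\E G_{oo}-M)v=-\langle\tilde\psi,r\rangle+\langle\tilde r,Gr\rangle .
\end{equation}
Since $-\im B=P-D\ge\delta P$, we have $\|P^{1/2}GP^{1/2}\|\le1/\delta$. Also $|P^{-1/2}u|=|Mu|=|M^*u|$ for all $u$. Hence
$$|\langle\tilde r,Gr\rangle|\le\frac1\delta\|M^*\tilde r\|\,\|Mr\|\le\frac{C\kappa}{n\delta\sqrt\theta}\Sigma(v)^{1/2}.$$
By the last part of Lemma \ref{action}, the $R_\ell$ do not contribute to $\langle\tilde\psi,r\rangle$. By \eqref{norms} and \eqref{decay}, $c_j\|P^{1/2}\tilde\psi_j\|\le(1-\delta)^{j/2}$, and $r_\ell$ pairs only with $j=\ell-1$ and $j=\ell$. Using \eqref{rl} and $\sum_{\ell\geq1}\ell^2(1-\delta)^{\ell-1}\le2\delta^{-3}$, we get
$$|\langle\tilde\psi,r\rangle|\le\frac{14}n\sum_{\ell\ge1}\ell(1-\delta)^{(\ell-1)/2}\sqrt{p_\ell}\le\frac C{n\delta^{3/2}}\Sigma(v)^{1/2}.$$
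Insert these bounds in \eqref{key}, use $\delta\ge\theta$ and average over $o$. The result is
$$|(\E g-M)v|\le\frac{C\kappa}{n\delta\sqrt\theta}\Sigma(v)^{1/2}.$$
The first estimate of the theorem now follows from \eqref{decay}. For the second, let $v_1,\dots,v_k$ be the columns of $M^{-1}$. Then $\sum_jMv_jv_j^*M^*=I$, so
$$\frac1k\sum_{j=1}^k\Sigma(v_j)=\sum_{\ell\ge1}\tr\mathcal T^\ell(I)\le\sum_{\ell\ge1}(1-\delta)^\ell=\frac{1-\delta}\delta .\qedhere$$
\end{proof}

\subsection{Proof of Theorem \ref{T1}}\label{S:T1}

Let $0<\theta<1$. We call $L$ \emph{$\theta$-normalized} if
$$M=(\id\otimes\tau)[(L(s)-\ii\theta)^{-1}]\quad\text{satisfies}\quad\im M=I.$$
Taking imaginary parts in \eqref{dyson} then gives $P=\theta I+D$. In particular $D\le I$. We call $L$ \emph{flat} if there is $c>0$ with $\eta(A)\ge c(\tr A)I$ for all $A\ge0$. Flatness is used only qualitatively and will be removed at the end.

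\begin{lem}\label{scale}
Let $L$ be flat and $0<\theta<1$. Then $\mu_L$ has no atoms, and there is a positive definite $T\in\calM_k$ such that $(Ta_0T,\dots,Ta_hT)$ is $\theta$-normalized.
\end{lem}

\begin{proof}
Let $X=L(s)$. For $Y>0$ in $\calM_k$ put $M=(\id\otimes\tau)[(X-\ii Y)^{-1}]$ and $V(Y)=\im M$. By \eqref{dyson},
$$V=M^*(Y+\eta(V))M\ge c(\tr V)M^*M .$$
Hence $\tr M^*M\le1/c$ and $\|M\|\le\beta:=(k/c)^{1/2}$. This holds for every $a_0$, so the Stieltjes transform of $\mu_L$ is bounded and $\mu_L$ has no atoms.

Next, $\im(X-\ii Y)^{-1}=(Y+XY^{-1}X)^{-1}$. If $(\theta/\beta)I\le Y\le\Lambda I$, it follows that
$$(\theta/\beta)I\le\theta V(Y)^{-1}\le(\theta\Lambda+\beta\|X\|^2)I .$$
For large $\Lambda$, the continuous map $Y\mapsto\theta V(Y)^{-1}$ thus sends the compact convex set $\{(\theta/\beta)I\le Y\le\Lambda I\}$ into itself. Let $Y$ be a fixed point, which exists by Brouwer's theorem, and let $T=V(Y)^{1/2}$. Then $(TXT-\ii\theta)^{-1}=T^{-1}(X-\ii Y)^{-1}T^{-1}$, and the image of this under $\id\otimes\tau$ has imaginary part $I$.
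\end{proof}

For a probability measure $\nu$ and $\im z>0$ put
$$m_\nu(z)=\int\frac{\nu(dx)}{x-z},\qquad U_\nu(z)=-\frac1\pi\int\arg(x-z)\,\nu(dx),$$
using the principal branches of $\arg$ and $\log$ throughout. Write $x=\theta\cot\varphi$ with $0<\varphi<\pi$. Then $\arg(x-\ii\theta)=-\varphi$ and $\theta/(x-\ii\theta)=e^{\ii\varphi}\sin\varphi$. Moreover,
$$\Big|\mathbf 1_{\{x\le0\}}-\frac{\varphi-\sin\varphi\cos\varphi}\pi\Big|=\frac2\pi\int_0^{\min(\varphi,\pi-\varphi)}\sin^2u\,du\le\sin^2\varphi .$$
Integration against $\nu$ gives
$$\Big|F_\nu(0)-U_\nu(\ii\theta)+\frac\theta\pi\re m_\nu(\ii\theta)\Big|\le\theta\im m_\nu(\ii\theta).$$
Define the pseudometric
$$\Delta_\theta(\nu,\nu')=|U_\nu(\ii\theta)-U_{\nu'}(\ii\theta)|+2\theta|m_\nu(\ii\theta)-m_{\nu'}(\ii\theta)| .$$
If $L$ is $\theta$-normalized, then $\im m_{\mu_L}(\ii\theta)=1$, and so for every $\nu$,
\begin{equation}\label{smooth}
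|F_\nu(0)-F_{\mu_L}(0)|\le2\theta+\Delta_\theta(\nu,\mu_L).
\end{equation}
In the next two lemmas $W_1,\dots,W_h$ are as in Theorem \ref{T1} and $X=L(W)$.

\begin{lem}\label{bias}
If $L$ is $\theta$-normalized, then $\Delta_\theta(\E\mu_X,\mu_L)\le C\kappa/(n\theta)$.
\end{lem}

\begin{proof}
For $0\le t\le1$ let
$$Z_t=M^{-1}+t\eta(M)+\sqrt t\,H,\qquad g_t=\frac1n\sum_x(Z_t^{-1})_{xx},\qquad\delta_t=1-t+t\theta .$$
Then $Z_0=M^{-1}$ and $Z_1=X-\ii\theta$. Since $\theta I\le P\le I$, the matrix
$$-\im Z_t=P-tD=(1-t)P+t\theta I$$
dominates both $\theta I$ and $\delta_tP$. So Theorem \ref{T4} applies to the coefficients $\sqrt t\,a_i$ with $\delta=\delta_t$. At $t=1$ it gives $\theta|\E m_{\mu_X}(\ii\theta)-m_{\mu_L}(\ii\theta)|\le C\kappa/(n\theta)$.

The spectrum of $Z_t$ lies in the lower half-plane, and for $t>0$ we have $2t\dot Z_t=Z_t+t\eta(M)-M^{-1}$. Therefore
$$\frac d{dt}\tr\log Z_t=\frac1{2t}\Big(1+\tr\big[g_t(t\eta(M)-M^{-1})\big]\Big).$$
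This derivative is bounded by $\theta^{-1}(\|\eta(M)\|+\|H\|/\sqrt t)$, which justifies the use of Fubini's theorem below. The same formula holds for the free model. There $g_t$ is replaced by $M$, by uniqueness in \eqref{dyson}. We subtract the two formulas and integrate. By \eqref{row}, $\|M\eta(M)\|_2^2\le\tr MDM^*\le1$, so
\begin{align*}
\pi|\E U_{\mu_X}(\ii\theta)-U_{\mu_L}(\ii\theta)|
&\le\int_0^1\|(\E g_t-M)M^{-1}\|_2\,\|tM\eta(M)-I\|_2\,\frac{dt}{2t}\\
&\le\frac{C\kappa}{n\sqrt\theta}\int_0^1\frac{dt}{t^{1/2}\delta_t^{3/2}}=\frac{2C\kappa}{n\theta}.
\end{align*}
Here we used $1-\delta_t\le t$ and the antiderivative $2\sqrt{t/\delta_t}$.
\end{proof}

Lemma \ref{bias} already suffices for the expected measure $\E\mu_X$. For the random measure, bounded differences and a union bound over energies would lose a factor $\sqrt{\log n}$. The next lemma avoids that loss.

\begin{lem}\label{var}
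If $L$ is $\theta$-normalized and $\theta^2\ge8\kappa/n$, then $\E\,\Delta_\theta(\mu_X,\E\mu_X)^2\le C\theta/n$.
\end{lem}

\begin{proof}
Write $U=U_{\mu_X}$ and $m=m_{\mu_X}$. Fix $z$ with $|z-\ii\theta|\le\theta/2$ and put $y=\im z$, so that $ny^2\ge2\kappa$. Fix $x$, let $X'$ be $X$ with the $x$th block row and column removed, and set $G'=(X'-z)^{-1}$ and $g'=\frac1n\sum_{u\ne x}G'_{uu}$. Consider the Schur complement and its conditional mean given $X'$:
$$S=a_0+H_{xx}-z-\sum_{u,w\ne x}H_{xu}G'_{uw}H_{wx},\qquad S_0=a_0-z-\eta(g').$$
Both have imaginary part at most $-yI$, and $S^{-1}=((X-z)^{-1})_{xx}$. We have
$$\Tr\log(X-z)=\Tr\log(X'-z)+\Tr\log S .$$
Indeed, this holds modulo $2\pi\ii$ by Schur's determinant formula. It holds exactly by continuity, on scaling the blocks $H_{xu}$ and $H_{ux}$, $u\neq x$, to zero.

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $N=S_0^{-1}(S-S_0)$. All matrices on the segment from $S_0$ to $S$ have negative imaginary part. Integrating the derivative of $\Tr\log$ along this segment gives
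$$|\im\tr(\log S-\log S_0)|=\frac1k\Big|\sum_j\arg(1+\lambda_j)\Big|\le\frac\pi k\sum_j|\lambda_j|\le\pi\|N\|_2 .$$
The last step uses Schur's inequality $\sum_j|\lambda_j|^2\le\Tr N^*N$. Thus $U(z)$ differs from a function of $X'$ by at most $\|N\|_2/n$.

We have $D\le I$ and $\sum_{u,w}G'_{uw}(G'_{uw})^*=(n/y)\im g'$. Applying Lemma \ref{quad} to the variables $\xi^i_{xu}$, $u\ne x$, we obtain
\begin{align*}
\E\big[\|N\|_2^2\,\big|\,X'\big]
&\le\frac\kappa n\tr\big[S_0^{-1}D(S_0^{-1})^*\big]+\frac{2\kappa}{n^2}\sum_{i,j,u,w}\|S_0^{-1}a_iG'_{uw}a_j\|_2^2\\
&\le\frac{2\kappa}{ny}\tr\big[S_0^{-1}(yI+\eta(\im g'))(S_0^{-1})^*\big]=\frac{2\kappa}{ny}\tr\im S_0^{-1}.
\end{align*}
Let $\alpha=\E\tr\im S^{-1}$ and $\alpha_0=\E\tr\im S_0^{-1}$. Since $S_0^{-1}-S^{-1}=NS^{-1}$ and $\|S^{-1}\|_2^2\le y^{-1}\tr\im S^{-1}$,
$$\alpha_0\le\alpha+\Big(\frac{2\kappa}{ny^2}\alpha_0\alpha\Big)^{1/2}\le\alpha+\frac{\alpha_0+\alpha}2 .$$
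So $\alpha_0\le3\alpha$. The average of $\alpha$ over $x$ is $\E\im m(z)$, and the Efron--Stein inequality gives
$$\Var U(z)\le\frac{6\kappa}{n^2y}\E\im m(z)\le\frac{24\kappa}{n^2\theta}\E\im m(\ii\theta)\le\frac{C\theta}n .$$
The second step uses $|\lambda-z|\ge|\lambda-\ii\theta|/2$ for real $\lambda$. The third uses $\E\im m(\ii\theta)\le1+C\kappa/(n\theta^2)\le C$, which follows from Lemma \ref{bias}.

Finally, $-\pi U$ is the imaginary part of the analytic function $\tr\log(X-z)$, whose derivative is $-m$. Hence
$$\theta m(\ii\theta)=2\ii\int_0^{2\pi}U\big(\ii\theta+\tfrac\theta2e^{\ii\varphi}\big)e^{-\ii\varphi}\,d\varphi ,$$
and $\theta m(\ii\theta)$ also has variance at most $C\theta/n$.
\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{T1}]
We may assume that $8\kappa<n$. Let $\sqrt{8\kappa/n}\le\theta<1$, and suppose first that $L$ is flat. Given $\lambda\in\mathbb R$, apply Lemma \ref{scale} to $(a_0-\lambda I,a_1,\dots,a_h)$, and call the resulting $\theta$-normalized pencil $L_\lambda$. By the law of inertia,
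$$F_{\mu_{L(W)}}(\lambda)-F_{\mu_L}(\lambda)=F_{\mu_{L_\lambda(W)}}(0)-F_{\mu_{L_\lambda}}(0).$$
By \eqref{smooth} and Lemmas \ref{bias} and \ref{var}, there is a random variable $Q_\lambda\ge0$ such that
\begin{equation}\label{point}
|F_{\mu_{L(W)}}(\lambda)-F_{\mu_L}(\lambda)|\le C\theta+Q_\lambda,\qquad\E Q_\lambda^2\le C\theta/n .
\end{equation}
Let $p=\lceil1/\theta\rceil$. As $\mu_L$ has no atoms, there are $\lambda_j$ with $F_{\mu_L}(\lambda_j)=j/p$ for $0<j<p$. By monotonicity of distribution functions, $\dK(\mu_{L(W)},\mu_L)\le C\theta+\max_jQ_{\lambda_j}$. Hence
\begin{equation}\label{grid}
\E\,\dK(\mu_{L(W)},\mu_L)\le C\theta+\Big(\sum_j\E Q_{\lambda_j}^2\Big)^{1/2}\le C\theta+\frac C{\sqrt n}.
\end{equation}
The choice $\theta=\sqrt{8\kappa/n}$ proves the first assertion for flat pencils.

For general $L$, let $b_1,\dots,b_{k^2}$ be a basis of the Hermitian $k\times k$ matrices with $\Tr b_ib_j=\delta_{ij}$. Append the coefficients $\varepsilon b_j$ to $L$, together with new independent Wigner matrices with entries $\pm1$. The new pencil is flat, since $\sum_jb_jAb_j=(\Tr A)I$. As $\varepsilon\to0$, the random matrix and the free model converge in norm to the original ones. The distance $\dK$ is jointly lower semicontinuous under weak convergence, and our bound does not depend on the pencil. Fatou's lemma completes the proof of the first assertion.

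Changing the $x$th group of entries leaves a principal submatrix of order $(n-1)k$ unchanged. By interlacing, it changes $\dK(\mu_{L(W)},\mu_L)$ by at most $1/n$. McDiarmid's inequality gives
\begin{equation}\label{mcd}
\mathbb P\big(\dK(\mu_{L(W)},\mu_L)>\E\,\dK(\mu_{L(W)},\mu_L)+t/\sqrt n\big)\le e^{-2t^2},
\end{equation}
and the second assertion follows.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}\label{S:T3}

Inequality \eqref{mcd} needs no moment assumption. By the Borel--Cantelli lemma, it is enough to show that the expected distance tends to zero.

Fix $0<\theta<1$ and put $\varepsilon=\theta^{5/2}$. Truncate every off-diagonal entry at a large constant, then center and standardize it. By uniform integrability, the constant can be chosen so that the resulting Wigner matrices $\widetilde W_i$ satisfy $\E\|W_i-\widetilde W_i\|_2^2\le\varepsilon^2$. They are of a class $\kappa$ that does not depend on $n$ or $i$. Let $n\ge8\kappa/\theta^2$.

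If $L$ is $\theta$-normalized, then independence and centering give
$$\E\|L(W)-L(\widetilde W)\|_2^2=\sum_i\tr(a_i^2)\,\E\|W_i-\widetilde W_i\|_2^2\le\varepsilon^2\tr D\le\varepsilon^2 .$$
The functions $\arg(x-\ii\theta)$ and $\theta/(x-\ii\theta)$ are $\theta^{-1}$-Lipschitz. By the Hoffman--Wielandt inequality,
$$\Delta_\theta(\mu_{L(W)},\mu_{L(\widetilde W)})\le3\theta^{-1}\|L(W)-L(\widetilde W)\|_2 .$$
Now repeat the proof of \eqref{point}, applying Lemmas \ref{bias} and \ref{var} to $\widetilde W$. For every flat pencil we obtain \eqref{point} for $W$, with the weaker bound $\E Q_\lambda^2\le C(\theta/n+\varepsilon^2/\theta^2)$. As in \eqref{grid},
$$\E\,\dK(\mu_{L(W)},\mu_L)\le C(\theta+n^{-1/2}+\varepsilon\theta^{-3/2})\le C\theta .$$
Flatness is removed as before. Since $\theta$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem \ref{T2}}\label{S:T2}

We need one eigenvalue of the fermionic matrix, whose full spectral measure is given in \cite[Section 2.5]{Sh}. The representation theory used in the proof can be found in \cite{FH}.

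\begin{lem}[\cite{Sh}]\label{fermion}
Let $\Psi_{xy}$, $1\le x,y\le n$, be operators on a finite-dimensional Hilbert space with
$$\Psi_{xy}^*=\Psi_{yx},\qquad\Psi_{xy}\Psi_{zw}+\Psi_{zw}\Psi_{xy}=2\delta_{xw}\delta_{yz}.$$
Then the Hermitian matrix $\Psi=(\Psi_{xy})$ satisfies $\mu_\Psi(\{-1,1\})\ge n^{-1/2}$.
\end{lem}

\begin{proof}
Put $E_{xy}=\frac12(\sum_z\Psi_{xz}\Psi_{zy}-\delta_{xy})$. Then $E_{xy}^*=E_{yx}$ and $[E_{xy},\Psi_{uv}]=\delta_{yu}\Psi_{xv}-\delta_{xv}\Psi_{uy}$. It follows that $[E_{xy},E_{uv}]=\delta_{yu}E_{xv}-\delta_{xv}E_{uy}$. So the $E_{xy}$ define a completely reducible representation of $\mathfrak{gl}_n$.

For $x\ne z$, the operators $\Pi_{xz}=\frac12\Psi_{xz}\Psi_{zx}$ are commuting projections with $\Pi_{xz}+\Pi_{zx}=1$, and $E_{xx}=\sum_{z\ne x}\Pi_{xz}$. Conjugation by the invertible operator $\Psi_{xz}+\Psi_{zx}$ exchanges $\Pi_{xz}$ with $\Pi_{zx}$ and fixes the others. Hence all $2^{n(n-1)/2}$ joint eigenspaces of the $\Pi_{xz}$, $x<z$, have the same dimension. The character $\Tr\prod_xt_x^{E_{xx}}$ is therefore a multiple of
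$$\prod_{x<z}(t_x+t_z)=\prod_{x<z}\frac{t_x^2-t_z^2}{t_x-t_z},$$
the Schur polynomial of $\lambda=(n-1,\dots,1,0)$. Thus the representation is a sum of copies of the irreducible module $V_\lambda$.

Let $e_{xy}$ be the matrix units and $\Omega=\sum_{x,y}E_{xy}\otimes e_{xy}$, so that $\Psi^2=1+2\Omega$. The Casimir element $\sum_{x,y}E_{xy}E_{yx}$ acts on a module $V_\nu$ as $c(\nu)=\sum_x\nu_x(\nu_x+n+1-2x)$. On $V_\lambda\otimes(\C^n)^*$, where the generators act as $E_{xy}\otimes1-1\otimes e_{yx}$, it equals $c(\lambda)+n-2\Omega$. By Pieri's rule this product contains $V_\nu$ with $\nu=(n-1,\dots,1,-1)$. Since $c(\nu)=c(\lambda)+n$, we have $\Psi^2=1$ on that component. By Weyl's formula its relative dimension is
$$\frac{\dim V_\nu}{n\dim V_\lambda}=\frac1n\prod_{j=1}^{n-1}\frac{2j+1}{2j}\ge\frac1n\prod_{j=1}^{n-1}\sqrt{\frac{j+1}j}=\frac1{\sqrt n}.\qedhere$$
\end{proof}

We now construct the block-structures. For $q\ge1$ and $1\le i\le q$ consider the Jordan--Wigner matrices
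$$\Gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(q-i)} .$$
They are symmetric signed permutation matrices of order $2^q$ with disjoint supports, and $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}$. Take $2q+1$ letters $\mA_1,\dots,\mA_q,\mB_1,\dots,\mB_q,\mC$. In a $2^q\times2^q$ array, place
$$\begin{pmatrix}\mA_i&\mB_i\\\mB_i&\mA_i\end{pmatrix},\qquad\begin{pmatrix}\mB_i&\mA_i\\\mA_i&\mB_i\end{pmatrix},\qquad\begin{pmatrix}\mC&\mC\\\mC&\mC\end{pmatrix}$$
respectively where $\Gamma_i$ has the entry $1$, where $\Gamma_i$ has the entry $-1$, and at all remaining positions. This defines a block-structure $\bB^{(q)}$ of size $2^{q+1}$. Diagonalizing the $2\times2$ cells shows that its value is unitarily equivalent to $X^-\oplus X^+$, where
$$X^-=\sum_i\Gamma_i\otimes(\mA_i-\mB_i),\qquad X^+=\sum_i\Gamma_i^+\otimes(\mA_i+\mB_i-2\mC)+2J\otimes\mC .$$
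Here $\Gamma_i^+$ is the entrywise absolute value of $\Gamma_i$, and $J$ is the all-ones matrix. From now on we rescale the whole matrix by $(2q)^{-1/2}$, which does not affect Kolmogorov distances.

First substitute free semicircular variables for the letters. The squares of the coefficients of $X^-$ add up to $2qI$, so by \eqref{dyson} the law of $X^-$ is semicircular with variance $2q$. The matrices $\Gamma_i^+$ and $J$ are symmetric and commute, and $\Gamma_i^+$ has eigenvalues $\pm1$. Hence the law of $X^+$ is a mixture of centered semicircle laws with variances at least $2q$. After rescaling, $\mu_{\bB^{(q)}}$ thus has a density bounded by $1/\pi$.

Next substitute the independent Wigner matrices, keep $n$ fixed and let $q\to\infty$. Let $T_1,\dots,T_{n^2}$ be a basis of the Hermitian $n\times n$ matrices with $\Tr T_\alpha T_\beta=\delta_{\alpha\beta}$. For $u\in\mathbb R^q$ put $\Gamma(u)=\sum_iu_i\Gamma_i$, so that $\Gamma(u)^2=|u|^2I$. Then
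$$\sqrt{\frac n{2q}}\,X^-=\sum_\alpha\Gamma(u_\alpha)\otimes T_\alpha,\qquad u_\alpha=\sqrt{\frac n{2q}}\,\big(\Tr T_\alpha(\mA_i-\mB_i)\big)_{i\le q}.$$
The assumptions on the second moments say that $\E\xi_{xy}\xi_{zw}=\delta_{xw}\delta_{yz}$. By the strong law of large numbers, $u_\alpha\cdot u_\beta\to\delta_{\alpha\beta}$ almost surely. For large $q$, the Gram--Schmidt procedure gives orthonormal vectors $u'_\alpha$ with $|u_\alpha-u_\alpha'|\to0$. The blocks of $\Psi=\sum_\alpha\Gamma(u_\alpha')\otimes T_\alpha$ satisfy the hypotheses of Lemma \ref{fermion}, because $\sum_\alpha(T_\alpha)_{xy}(T_\alpha)_{zw}=\delta_{xw}\delta_{yz}$. Moreover,
$$\big\|(2q)^{-1/2}X^--n^{-1/2}\Psi\big\|\to0\qquad a.s.$$

Let $I_\pm$ be the open intervals of small length $\varepsilon$ centered at $\pm n^{-1/2}$. The summand $X^-$ accounts for half of the eigenvalues. By Lemma \ref{fermion}, Weyl's perturbation inequality and Fatou's lemma, the rescaled measure $\E\mu_{\bB^{(q)}(W)}$ gives $I_-\cup I_+$ mass at least $1/(2\sqrt n)-o(1)$. The rescaled free law gives this set mass at most $2\varepsilon/\pi$. On a union of two intervals, two measures differ by at most four times their Kolmogorov distance. Letting $\varepsilon\to0$, we conclude that
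$$\liminf_{q\to\infty}\dK\big(\E\mu_{\bB^{(q)}(W)},\mu_{\bB^{(q)}}\big)\ge\frac1{8\sqrt n}.$$
This proves Theorem \ref{T2}. \qed

\section{Concluding remarks}

\begin{enumerate}
\item A complex Ginibre matrix can be written as $(W+\ii W')/\sqrt2$ with independent GUE matrices $W$ and $W'$. Theorem \ref{T1} therefore covers Hermitian matrices with GUE diagonal blocks and Ginibre off-diagonal blocks, independent up to symmetry, with an arbitrary variance for each block. For these Wegner orbital models on any finite graph, the integrated density of states is within $C/\sqrt n$ of its free counterpart in expectation, uniformly in the energy and the graph.

\item The structures in Theorem \ref{T2} have a number of letters that is large compared with $n$, and their size is exponential in that number. We have not determined the best uniform rate when the number of letters is bounded, or when $k$ is at most a power of $n$.

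\item Theorem \ref{T1} holds for real and complex entries alike, while Theorem \ref{T2} is proved only for entries with the second moments of the GUE. We do not claim that the dependence on $\kappa$ is optimal.
\end{enumerate}

\end{document}
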